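**A Short Proof of Tight SDP Relaxation for Well-Posed Robust SOS-convex Polynomial Programs**

Claude

*Autonomous unpublished manuscript*

Chuong and Jeyakumar proved that a well-posed, solvable robust SOS-convex polynomial program, whose uncertainty sets are nonempty bounded intersections of ellipsoids, has the same optimal value as its semidefinite programming (SDP) relaxation. Their proof rests on strong separation, a minimax theorem and a Frank-Wolfe type theorem for convex polynomials. We give a self-contained proof that invokes none of the three. Well-posedness supplies a minimizer of an auxiliary max function, and one gradient step from that point yields the multipliers, the worst-case scenarios and the sum-of-squares certificate together. The only analytic tools are compactness and Taylor's formula. The program need only be feasible, rather than solvable.

Keywords: Robust optimization, SOS-convex polynomial, SDP relaxation, well-posedness, max function.

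2020 Mathematics Subject Classification: 90C17, 90C22, 90C23, 90C46.

## 1. Introduction

This paper concerns robust polynomial programs, in which each constraint depends affinely on a parameter and must hold throughout a given uncertainty set. Suppose that the data are SOS-convex and that the uncertainty sets are nonempty bounded intersections of ellipsoids. Chuong and Jeyakumar [4, Theorem 2.4] showed that a single SDP then gives the optimal value, provided that the program has a solution and is *well-posed*, meaning that a certain image set is closed. No Slater point is required.

Their proof builds a certificate in three stages. Strong separation from the image set gives multipliers. Sion's minimax theorem then selects the scenarios. Finally, the Frank-Wolfe type theorem of Belousov and Klatte [2] gives a minimizer of the Lagrangian, at which SOS-convexity produces a sum of squares. Under the Slater condition, the same scheme appears in [9, Theorem 2.3] and [3, Theorem 4.1], and its first two stages appear in [10, Theorem 3.1]. Guo, Guo and Li [7] recently obtained theorems of the alternative for a wider class of polynomials. Their Lemma 3.1 can replace the third stage. It uses the closedness of the sum-of-squares cone, separation from that cone, and Lasserre's Jensen inequality [11, Theorem 2.6].

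Our aim is to replace all three stages by one local computation. For $r$ below the optimal value, let $\varphi_r$ be the maximum of $f-r$ and all the constraint functions, where $f$ is the objective. This function is positive, and well-posedness makes it attain its infimum. At a minimizer, some convex combination of $f-r$ and the constraints is positive and stationary, and hence is a sum of squares. Its positivity also forces the weight of $f-r$ to be nonzero. Dividing by that weight gives the certificate.

The ingredients are classical, and we prove each one that we use. The function $\varphi_r$ comes from level methods; see [12] and [13, Section 2.3]. The stationarity condition for a max function goes back to Danskin [5] and to Dem'yanov and Malozemov [6]. We derive it from the dual subproblem of Pshenichnyi's linearization method [14]. The passage from a stationary point to a sum of squares is due to Helton and Nie [8, Lemma 8]. The closest arguments are those of Lasserre [11, Theorem 3.3] and of Jeyakumar, Li and Vicente-Pérez [9, Theorem 2.1]. They make this passage at a solution of the program, and therefore need a constraint qualification. Our contribution is to make it at a minimizer of $\varphi_r$, where well-posedness suffices.

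Section 2 proves the tightness theorem and the accompanying characterization of robust solutions. Section 3 shows that the same argument gives attainment in the relaxation of a solvable program with a Slater point. Section 4 contains concluding remarks.

## 2. Tight SDP relaxations under well-posedness

We write $\mathbb{R}_d[x]$ for the finite-dimensional space of real polynomials on $\mathbb{R}^n$ of degree at most $d$, and $\Sigma^2_d[x]$ for the sums of squares in this space. As in [4] (see also [1, 8]), a polynomial $h$ is *SOS-convex* if
$$h(x)-h(y)-\nabla h(y)^\top(x-y)$$
is a sum of squares in $(x,y)$. This expression is linear in $h$ and vanishes for constant $h$. So SOS-convexity is preserved under nonnegative combinations and under the addition of constants.

**Model problem.** Let $\mathcal{Q}:=\{1,\ldots,q\}$, and let $f$ and $p_j^i$, for $0\le i\le s_j$ and $j\in\mathcal{Q}$, be polynomials whose largest degree is $d$. The robust program is
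$$\inf_{x\in\mathbb{R}^n}\{f(x)\mid g_j(x,t_j)\le 0,\ \forall t_j\in T_j,\ j\in\mathcal{Q}\},\tag{P}$$
where $g_j(\cdot,t_j):=p_j^0+\sum_{i=1}^{s_j}t_j^ip_j^i$. Throughout, $f$ and all $g_j(\cdot,t_j)$ with $t_j\in T_j$ are SOS-convex.

**Uncertainty sets.** Each $T_j$ is a nonempty bounded set of the form
$$T_j:=\{t\in\mathbb{R}^{s_j}\mid t^\top M_j^lt+(a_j^l)^\top t+b_j^l\le 0,\ l\in\mathcal{Q}_j\},$$
where $\mathcal{Q}_j$ is finite and $M_j^l=(W_j^l)^\top W_j^l$ for an $(s_j\times s_j)$ matrix $W_j^l$. In particular, $T_j$ is compact and convex. Nonemptiness is tacit in [4], where the proof of Theorem 2.3 selects a point of each $T_j$.

**Well-posedness.** Following [4], we call (P) *well-posed* if the set
$$\Omega:=\{(r,z_1,\ldots,z_q)\mid \exists x\in\mathbb{R}^n,\ f(x)\le r,\ g_j(x,t_j)\le z_j,\ \forall t_j\in T_j,\ j\in\mathcal{Q}\}$$
is closed in $\mathbb{R}^{1+q}$.

The first proposition contains the computation on which the proof rests.

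**Proposition 2.1. (Certificate at a minimizer of a max function)** *Let $C\subset\mathbb{R}_d[x]$ be a nonempty compact convex set of SOS-convex polynomials. If $\varphi(x):=\max_{h\in C}h(x)$ attains a minimum value $\delta$ on $\mathbb{R}^n$, then $\sigma-\delta\in\Sigma^2_d[x]$ for some $\sigma\in C$.*

**Proof.** Let $\varphi(y)=\delta$. The members of $C$ have uniformly bounded coefficients. So, by Taylor's formula, there is $L>0$ such that, for all $h\in C$ and $\|u\|\le 1$,
$$\|\nabla h(y)\|\le L,\qquad h(y+u)\le h(y)+\nabla h(y)^\top u+\tfrac{L}{2}\|u\|^2.\tag{1}$$
Let $\sigma$ maximize the continuous function
$$h\mapsto h(y)-\tfrac{1}{2L}\|\nabla h(y)\|^2$$
over $C$, and put $u:=-\nabla\sigma(y)/L$, so that $\|u\|\le1$. For each $h\in C$, the derivative of this function at $\sigma$ in the direction $h-\sigma$ is nonpositive, because $C$ is convex. That is,
$$h(y)+\nabla h(y)^\top u\le\sigma(y)+\nabla\sigma(y)^\top u=\sigma(y)-L\|u\|^2.$$
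Inserting this into (1) and maximizing over $h\in C$, we obtain
$$\delta\le\varphi(y+u)\le\sigma(y)-\tfrac{L}{2}\|u\|^2\le\delta-\tfrac{L}{2}\|u\|^2.$$
Hence $u=0$, so $\nabla\sigma(y)=0$ and $\sigma(y)=\delta$. Therefore
$$\sigma(x)-\delta=\sigma(x)-\sigma(y)-\nabla\sigma(y)^\top(x-y),$$
which is a sum of squares in $x$ by the definition of SOS-convexity. $\square$

We next describe the linear matrix inequalities (LMIs) of the relaxation. For $\mu_j^0\in\mathbb{R}$ and $\mu_j=(\mu_j^1,\ldots,\mu_j^{s_j})\in\mathbb{R}^{s_j}$, put
$$A_j^l(\mu_j^0,\mu_j):=\begin{pmatrix}\mu_j^0I_{s_j}&W_j^l\mu_j\\ (W_j^l\mu_j)^\top&-(a_j^l)^\top\mu_j-\mu_j^0b_j^l\end{pmatrix}.$$
This is the matrix in [4, (5)], and it is linear in $(\mu_j^0,\mu_j)$. The following change of variables and its proof are those of [4]; see also [3, Lemma 4.1].

**Proposition 2.2. (Solutions of the LMIs)** *Let $j\in\mathcal{Q}$ and $\mu_j^0\ge0$. Then $A_j^l(\mu_j^0,\mu_j)\succeq0$ for all $l\in\mathcal{Q}_j$ if and only if $\mu_j=\mu_j^0t_j$ for some $t_j\in T_j$.*

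**Proof.** By the Schur complement, $t\in T_j$ if and only if $A_j^l(1,t)\succeq0$ for all $l$. Scaling gives the "if" part, and also the "only if" part when $\mu_j^0>0$. Suppose that the LMIs hold with $\mu_j^0=0$, and take any $t_j\in T_j$. Then
$$A_j^l(1,t_j+\gamma\mu_j)=A_j^l(1,t_j)+\gamma A_j^l(0,\mu_j)\succeq0$$
for all $l$ and all $\gamma\ge0$, so that $t_j+\gamma\mu_j\in T_j$. Since $T_j$ is bounded, $\mu_j=0=\mu_j^0t_j$. $\square$

We say that $r\in\mathbb{R}$ is *certified* if there exist $\mu_j^0\in\mathbb{R}$ and $\mu_j\in\mathbb{R}^{s_j}$, $j\in\mathcal{Q}$, with
$$f+\sum_{j=1}^q\sum_{i=0}^{s_j}\mu_j^ip_j^i-r\in\Sigma^2_d[x],\tag{2}$$
$$\mu_j^0\ge0,\quad A_j^l(\mu_j^0,\mu_j)\succeq0,\quad l\in\mathcal{Q}_j,\ j\in\mathcal{Q}.\tag{3}$$
By Proposition 2.2, $r$ is certified exactly when
$$f+\sum_{j=1}^q\mu_j^0g_j(\cdot,t_j)-r\in\Sigma^2_d[x]\quad\text{for some }\mu_j^0\ge0,\ t_j\in T_j,\ j\in\mathcal{Q}.\tag{4}$$

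The last assertion of the next theorem is [4, Theorem 2.3].

**Theorem 2.3. (LMI certificates for lower bounds and robust solutions)**

(i) *Every certified $r$ satisfies $r\le\inf(\mathrm{P})$.*

(ii) *If* (P) *is feasible and well-posed, then every real $r<\inf(\mathrm{P})$ is certified.*

*Consequently, if* (P) *is well-posed, a feasible point $\bar x$ is optimal if and only if $f(\bar x)-\epsilon$ is certified for every $\epsilon>0$.*

**Proof.** (i) Evaluating (4) at any feasible point $x$ gives $f(x)\ge r$.

(ii) Fix $r<\inf(\mathrm{P})$.

[**Finding a minimizer via well-posedness**] Define
$$\varphi_r(x):=\max\Big\{f(x)-r,\ \max_{j\in\mathcal{Q},\,t_j\in T_j}g_j(x,t_j)\Big\}.\tag{5}$$
The first entry is positive at feasible points and the second at all other points, so $\varphi_r>0$ on $\mathbb{R}^n$. Let $\delta:=\inf\varphi_r\ge0$. For every $x$, the closed set $\Omega$ contains $(r+\varphi_r(x),\varphi_r(x),\ldots,\varphi_r(x))$. Hence it contains $(r+\delta,\delta,\ldots,\delta)$, which means that $\varphi_r(y)\le\delta$ for some $y$. Thus the infimum is attained, and $\delta>0$.

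[**Obtaining a sum of squares**] Let $C_r$ be the convex hull of the union of the $q+1$ nonempty convex sets $\{f-r\}$ and $\{g_j(\cdot,t_j)\mid t_j\in T_j\}$, $j\in\mathcal{Q}$. It consists of the SOS-convex polynomials
$$\sigma=\lambda_0(f-r)+\sum_{j=1}^q\lambda_jg_j(\cdot,t_j),\qquad \lambda\in\mathbb{R}^{q+1}_+,\quad \sum_{j=0}^q\lambda_j=1,\quad t_j\in T_j.\tag{6}$$
The parameters in (6) range over a compact set, so $C_r$ is compact. Moreover, $\max_{h\in C_r}h(x)=\varphi_r(x)$ for every $x$. By Proposition 2.1, some $\sigma$ of the form (6) satisfies $\sigma-\delta\in\Sigma^2_d[x]$. In particular, $\sigma\in\Sigma^2_d[x]$ and $\sigma\ge\delta>0$ on $\mathbb{R}^n$.

[**Normalizing**] If $\lambda_0=0$, then $\sigma\le0$ at a feasible point, which is impossible. So $\lambda_0>0$, and dividing (6) by $\lambda_0$ gives (4).

The last assertion follows from (i) and (ii) with $r=f(\bar x)-\epsilon$. $\square$

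**SDP relaxation problem.** The relaxation introduced in [4] is
$$\sup_{(r,\mu_j^0,\mu_j)}\{r\mid \text{(2) and (3) hold}\}.\tag{SDP}$$
It becomes a semidefinite linear program when the sum of squares in (2) is written with a positive semidefinite Gram matrix. We use the convention $\sup\emptyset=-\infty$. The second assertion below is the main theorem of Chuong and Jeyakumar [4, Theorem 2.4].

**Theorem 2.4. (Tight SDP relaxation)** *If* (P) *is feasible and well-posed, then $\inf(\mathrm{P})=\sup(\mathrm{SDP})$. In particular, if* (P) *is well-posed and $\operatorname{argmin}(\mathrm{P})\neq\emptyset$, then*
$$\min(\mathrm{P})=\sup(\mathrm{SDP}).$$

**Proof.** The value of (SDP) is the supremum of the certified numbers. By Theorem 2.3, these include every real number below $\inf(\mathrm{P})$ and none above it. $\square$

We illustrate the construction on [4, Example 2.6], where the Slater condition fails and the supremum in (SDP) is not attained.

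**Example 2.5. (Certificates from infeasible points)** Let $n=1$ and
$$f(x)=x^4-2x+1,\qquad g_1(x,t)=x^4+t_1x^2,\qquad g_2(x,t)=t_2x^4-1,$$
where $t=(t_1,t_2)$ ranges over $T_1=T_2=\{t\in\mathbb{R}^2_+\mid\|t\|\le1\}$. The only feasible point is $0$, so $\min(\mathrm{P})=1$.

For $0<y\le\frac12$, take $r:=1-2y-y^2$. Then
$$\varphi_r(x)=x^4+\max\{y^2+2y-2x,\ x^2\}.$$
The two branches of this convex function meet at $y$, with slopes $4y^3-2<0$ and $4y^3+2y>0$. So the infeasible point $y$ minimizes $\varphi_r$, and $\delta=y^4+y^2$. The multiplier $\mu:=(1-2y^3)/(y+2y^3)$ balances the two slopes, and the resulting certificate is
$$f(x)+\mu(x^4+x^2)-r=(1+\mu)\big[(x^2-y^2)^2+2y^2(x-y)^2+\delta\big]+\mu(x-y)^2.$$
As $y\downarrow0$, we have $r\uparrow1$ and $\mu\to\infty$.

## 3. Solution attainment under the Slater condition

If (P) has a solution, then that solution minimizes $\varphi_r$ for $r=\min(\mathrm{P})$, and well-posedness is not needed. The minimum value is now zero, so we use a Slater point to exclude $\lambda_0=0$. This recovers the exactness result that follows from [4, Proposition 3.1 and Theorem 3.2].

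**Theorem 3.1. (Exact SDP relaxation)** *Let $\operatorname{argmin}(\mathrm{P})\ne\emptyset$, and suppose that some $\hat x\in\mathbb{R}^n$ satisfies $g_j(\hat x,t_j)<0$ for all $t_j\in T_j$, $j\in\mathcal{Q}$. Then $\min(\mathrm{P})=\max(\mathrm{SDP})$.*

**Proof.** Let $\bar x$ solve (P), and put $r:=f(\bar x)$. The function $\varphi_r$ in (5) is nonnegative and vanishes at $\bar x$. Proposition 2.1, applied to $C_r$ with $\delta=0$, gives $\sigma\in\Sigma^2_d[x]$ of the form (6). If $\lambda_0=0$, then $\sigma(\hat x)<0$, which is impossible. Dividing by $\lambda_0$ shows that $r$ is certified, and Theorem 2.3(i) shows that no larger number is. $\square$

## 4. Conclusion and further work

For a feasible, well-posed robust SOS-convex program, we have derived tightness of the SDP relaxation from a first-order condition at one minimizer of $\varphi_r$. As in [4, Theorem 2.4], well-posedness is a hypothesis. Its verification for polytopic uncertainty in [4] is a separate use of the theorem of Belousov and Klatte, which we have not revisited.

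Apart from compactness and convexity, the ellipsoidal structure entered only through Proposition 2.2. So Theorem 2.3, with certificates in the form (4), holds for arbitrary nonempty compact convex uncertainty sets. It would be interesting to use the construction to bound the growth of the multipliers as $r$ approaches the optimal value, since Example 2.5 shows that they can diverge.
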